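\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\title{Sharp Dimension-Free Generalization Bounds for\\ Neural Controlled Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

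\begin{document}
\maketitle

\begin{abstract}
Neural Controlled Differential Equations (NCDEs) predict an outcome from a time series by letting the series drive a learned dynamical system. The generalization bound of \citet{BG} for these models grows with the square root of the number of parameters. We show that, under the same norm constraints, no dimension needs to appear. Let $M$ be the a priori bound on the predictions, $q$ the depth of the vector field, and $\Lambda$ the bound on its Lipschitz constant times the length of the input path. For every monotone Lipschitz activation, the Rademacher complexity on $n$ series is at most $CM\sqrt{(1+q\Lambda)/n}$, with $C$ universal. Arbitrary Lipschitz activations cost a further factor $\sqrt{\log(e+q\Lambda)}$. Each series may be observed on its own grid. For fixed $q$, we prove a matching worst-case lower bound. Our main tool is a Gaussian contraction inequality that holds for all activations simultaneously.
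\end{abstract}

\section{Introduction}

Medical records, sensor logs and financial data often follow many variables over time for a moderate number of individuals. NCDEs \citep{Kidger} handle such data by updating a latent state through a neural vector field multiplied by the increments of the series. With latent dimension $p$ and $d$ input channels, the last layer of this field alone has $dp^2$ weights, which easily exceeds the sample size $n$.

\paragraph{The Existing Bound.} \citet[Theorem 4.1]{BG} constrain the Frobenius norms of the weights and cover the parameter space. Their complexity term grows at least like
\begin{equation}\label{eq:old}
M\sqrt{\frac{(q+d)\,p^2\,(\Lambda+\log n)}{n}},
\end{equation}
where $q$ is the depth of the vector field, $M$ bounds the predictions, and $e^\Lambda$ is the Gronwall factor of the dynamics. (The term $\Lambda$ is the logarithm of a factor of their constant $K_2^D$.) Once there are more parameters than observations, this exceeds the trivial bound $M$.

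\paragraph{Our setup.} We keep their model and their constraints, and ask three questions.
\begin{enumerate}
\item Do the norm constraints alone give the rate $n^{-1/2}$, whatever $p$ and $d$ are?
\item Can this be done without enlarging $M$? Since $M$ is exponential in the product of the layer norms, a constant lost at each layer ends up in the exponent.
\item What is the exact order of the worst-case generalization error under irregular sampling?
\end{enumerate}

\paragraph{Contribution.} We answer the first two questions positively. We replace \eqref{eq:old} by $M\sqrt{(1+q\Lambda)/n}$ for monotone activations, and by the same quantity times $\sqrt{\log(e+q\Lambda)}$ for all Lipschitz activations. We also remove the requirement that individuals share a sampling grid. For monotone activations and fixed $q$, we show that the answer to the third question is $M\min\{1,\sqrt{(1+\Lambda)/n}\}$.

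\paragraph{Overview.} Earlier results are reviewed in Section~\ref{sec:related}, and the model is defined in Section~\ref{sec:setup}. The upper and lower bounds are stated in Section~\ref{sec:main} and applied to the total risk in Section~\ref{sec:total}. All proofs are in the appendix.

\section{Related works}\label{sec:related}

\paragraph{Generalization of continuous-time models.} \citet{Marion} and \citet{BG} count parameters, for neural ODEs and NCDEs respectively. \citet{Fermanian} and \citet{HR} expand the solution in iterated integrals, which requires smooth vector fields and a convergent series. \citet{HSW} obtain the rate $n^{-1/2}$ for ResNets and their continuous limits, with static inputs and $\ell^\infty$-type constraints. \citet{Gusev} study the separate problem of the information lost by observing a path sparsely. We know of no earlier dimension-free bound for the class of \citet{BG}.

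\paragraph{Width-free bounds for feed-forward networks.} We use the layer peeling of \citet{NTS} and, following \citet{GRS}, perform it inside an exponential moment. For non-homogeneous activations, peeling produces a differently rescaled activation at each neuron. \citet{VSS} and \citet{MS} deal with this at fixed depth. \citet{Shamir} treats any depth by compression, with a milder dependence on the Frobenius norms and the rate $n^{-1/4}$. He charges the error at each layer to the norm lost at that layer, and we use an accounting of the same kind. These results do not cover the multiplication by a $d$-dimensional input that an NCDE performs at every step. Table~\ref{tab} gives a summary.

\paragraph{Gaussian comparison.} We work with the Wills functional, which \citet{Vitale} connected to Gaussian processes. \citet{Mourtada} proved that it decreases under contractions. Our Lemma~\ref{lem:piecewise} extends this to maps that are only piecewise contractions. Its proof uses Alexander's continuous motion in doubled dimension, familiar from the Kneser--Poulsen problem \citep{BC,AL}.

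\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Article}&\textbf{Model}&\textbf{Dimension-free}&\textbf{Rate}\\
\midrule
\citet{GRS}&MLP, homogeneous activation&yes&$n^{-1/2}$\\
\citet{Shamir}&MLP, Lipschitz activation&yes&$\tilde O(n^{-1/4})$\\
\citet{Marion}&Neural ODE, time-varying weights&no&$n^{-1/4}$\\
\citet{BG}&NCDE, common grid&no&$\sqrt{\log(n)/n}$\\
\textbf{This article}&NCDE, individual grids&yes&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Closest generalization bounds.}\label{tab}
\end{table}

\section{Learning with Norm-Constrained NCDEs}\label{sec:setup}

\subsection{The model}

We write $\norm{\cdot}$ for the Euclidean and Frobenius norms. The letter $C$ denotes a universal constant whose value may change between occurrences. The activation $\sigma:\R\to\R$ is $L_\sigma$-Lipschitz, vanishes at $0$ and acts entrywise. The vector field $\bG_\psi:\R^p\to\R^{p\times d}$ is
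\[
\bG_\psi(z)=\sigma\big(\bA_q\sigma(\cdots\sigma(\bA_1z+\bb_1)\cdots)+\bb_q\big).
\]
Given a series $\bx=(\bx_0,\dots,\bx_K)$ in $\R^d$ with increments $\Delta\bx_k=\bx_k-\bx_{k-1}$, the NCDE with fill-forward embedding computes
\begin{equation}\label{eq:model}
z_0=\sigma(\bU\bx_0+v),\qquad z_k=z_{k-1}+\bG_\psi(z_{k-1})\Delta\bx_k,\qquad f_\theta(\bx)=\Phi^\top z_K.
\end{equation}
As in \citet{BG}, the parameter $\theta=(\Phi,\psi,\bU,v)$ ranges over the set $\Theta$ given by
\[
\norm{\bA_l}\le B_\bA,\quad\norm{\bb_l}\le B_\bb,\quad\norm{\bU}\le B_\bU,\quad\norm v\le B_v,\quad\norm\Phi\le B_\Phi .
\]

\begin{assumption}\label{as:bv}
Every series satisfies $\norm{\bx_0}\le B_x$ and $\sum_k\norm{\Delta\bx_k}\le L_x$. The number and the times of the observations may depend on the individual.
\end{assumption}

This covers any sampling of a path of length at most $L_x$ started in the ball of radius $B_x$. \citet{BG} sample $L_x$-Lipschitz paths on a common grid, which gives the following stronger condition.

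\begin{assumption}\label{as:grid}
There is a grid $D=\{0=t_0<\dots<t_K=1\}$ such that every series has $K$ increments, with $\norm{\bx_0}\le B_x$ and $\norm{\Delta\bx_k}\le L_x(t_k-t_{k-1})$.
\end{assumption}

\paragraph{Scale and effective depth.} Define
\[
\lambda=(L_\sigma B_\bA)^q,\qquad\kappa=L_\sigma B_\bb\sum_{l=0}^{q-1}(L_\sigma B_\bA)^l,\qquad r_0=L_\sigma(B_\bU B_x+B_v),\qquad\Lambda=\lambda L_x .
\]
Then $\bG_\psi$ is $\lambda$-Lipschitz, $\norm{\bG_\psi(0)}\le\kappa$ and $\norm{z_0}\le r_0$. We assume $\Lambda,r_0,B_\Phi>0$. With $h_k=\Lambda(t_k-t_{k-1})$, set
\begin{align*}
M&=B_\Phi\Big[\Big(r_0+\frac\kappa\lambda\Big)e^\Lambda-\frac\kappa\lambda\Big],&N&=1+q\Lambda,\\
M^D&=B_\Phi\Big[\Big(r_0+\frac\kappa\lambda\Big)\prod_{k=1}^K(1+h_k)-\frac\kappa\lambda\Big],&N^D&=1+q\sum_{k=1}^K\frac{h_k}{1+h_k}.
\end{align*}
One step of \eqref{eq:model} multiplies $\norm{z}+\kappa/\lambda$ by at most $1+\lambda\norm{\Delta\bx_k}$. Hence $|f_\theta|\le M$ under Assumption~\ref{as:bv}, and $|f_\theta|\le M^D\le M$ under Assumption~\ref{as:grid}. Writing $|D|$ for the mesh of $D$, we have
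\[
N^D\le1+q\min\{K,\Lambda\},\qquad M^D\le B_\Phi(r_0+\kappa L_x)(1+\Lambda|D|)^K.
\]
For $L_\sigma=1$, the last expression is exactly the constant $M_\Theta^D$ of \citet{BG}.

\subsection{Risks}

We observe i.i.d.\ pairs $(\bx^i,y^i)_{i\le n}$ and write $\cR(f)=\E\,\ell(y,f(\bx))$ and $\cR_n(f)=\frac1n\sum_i\ell(y^i,f(\bx^i))$. Let $\hat f$ minimize $\cR_n$ over $\mathcal F_\Theta=\{f_\theta:\theta\in\Theta\}$. With independent uniform signs $\varepsilon_i$, the empirical Rademacher complexity is
\[
\Rad(\mathcal F_\Theta)=\E_\varepsilon\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\varepsilon_if_\theta(\bx^i).
\]

\begin{assumption}\label{as:loss}
On an interval containing all predictions, $\ell(y,\cdot)$ is almost surely $L_\ell$-Lipschitz with values in $[0,M_\ell]$.
\end{assumption}

\section{A Sharp Generalization Bound for NCDEs}\label{sec:main}

For $s\ge1$, let $\varpi(s)=s$ if $\sigma$ is monotone (ReLU, leaky ReLU, tanh, ELU, \dots), and $\varpi(s)=s\log(es)$ otherwise.

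\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bv} and~\ref{as:loss}, with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}\big[\cR(f_\theta)-\cR_n(f_\theta)\big]\le C\,L_\ell\,M\sqrt{\frac{\varpi(N)}n}+M_\ell\sqrt{\frac{\log1/\delta}{2n}} .
\]
Under Assumption~\ref{as:grid}, $(M,N)$ may be replaced by $(M^D,N^D)$.
\end{theorem}

Compared with \eqref{eq:old}, the exponential factor is unchanged, while $p$, $d$ and $\log n$ have disappeared. The theorem follows from a bound that holds for every sample.

\begin{proposition}\label{prop:rad}
Under Assumption~\ref{as:bv}, $\Rad(\mathcal F_\Theta)\le CM\sqrt{\varpi(N)/n}$. Under Assumption~\ref{as:grid}, the same holds with $(M^D,N^D)$.
\end{proposition}

One might expect the factor $\sqrt N$ to be an artifact of the proof. The next result shows that it is needed, even with a single channel.

\begin{theorem}\label{thm:lower}
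There are a universal constant $c_\star>0$ and a nondecreasing $1$-Lipschitz function $\sigma_\star$, vanishing at $0$, with the following property. Fix $n$, $q$ and all the constants of Section~\ref{sec:setup}. Let $\sigma=L_\sigma\sigma_\star$, $d=1$ and $\ell(y,u)=|y-u|$, and let $p$ be large enough.
\begin{enumerate}
\item For some distribution satisfying Assumption~\ref{as:bv},
\[
\E\big[\cR(\hat f)-\cR_n(\hat f)\big]=\E\,\Rad(\mathcal F_\Theta)\ge c_\star M\min\Big\{1,\sqrt{\frac{1+\Lambda}n}\Big\}.
\]
\item If $D$ is the uniform grid with $2\le K\le\Lambda/2$, then for some distribution satisfying Assumption~\ref{as:grid}, both expectations are at least $c_\star M^D\min\{1,\sqrt{K/n}\}$.
\end{enumerate}
\end{theorem}

The Rademacher complexity never exceeds the bound on the predictions. So for fixed $q$ and monotone activations, both lower bounds match Proposition~\ref{prop:rad} up to a constant factor, at every sample size.

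\begin{remark}\label{rem:relu}
A dimension-free bound must contain the exponential factor even when the loss is small. For ReLU, $B_\bb=B_v=0$, $d=n$ and any grid $D$, there are a distribution and a $1$-Lipschitz loss with $M_\ell=2M^D/\sqrt n$ for which $\E[\cR(\hat f)-\cR_n(\hat f)]\ge M^D/(4\sqrt n)=M_\ell/8$.
\end{remark}

\paragraph{Outline of the proof.} After normalization, each state is a convex combination of the previous state, a linear function of the data, and $q$ layers applied to an earlier state. The last term has weight at most $h_k/(1+h_k)$, so $N$ is the average number of layers traversed. We follow a log-Laplace transform of the Gaussian complexity, with parameter $\beta$, to which a bounded convex potential is added. Proposition~\ref{prop:contraction} shows that the freedom to choose an activation is paid for by the decrease of the potential, up to an additive constant in the monotone case. The sum over the $d$ channels also costs an additive constant, because we allow arbitrary weights on the sample. The result is a bound of order $M(\beta+N/\beta)/\sqrt n$, which we optimize in $\beta$.

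\section{A Dimension-Free Bound on the Total Risk}\label{sec:total}

Suppose now that each series is the restriction to $D$ of an $L_x$-Lipschitz path $x:[0,1]\to\R^d$ with $\norm{x_0}\le B_x$. Let $f_\theta(x)=\Phi^\top z(1)$, where $dz(t)=\bG_\psi(z(t))\,dx_t$ and $z(0)=\sigma(\bU x_0+v)$. Write $\cR^c(f)=\E\,\ell(y,f(x))$ for the risk on complete paths.

\begin{theorem}\label{thm:total}
Under Assumption~\ref{as:loss}, for every predictor $f^\star$ on paths with finite risk,
\[
\E\,\cR(\hat f)-\cR^c(f^\star)\le CL_\ell M^D\sqrt{\frac{\varpi(N^D)}n}+\underbrace{\tfrac12L_\ell M\Lambda(1+\Lambda)|D|}_{\textnormal{Discretization bias}}+\underbrace{\inf_{\theta\in\Theta}\cR^c(f_\theta)-\cR^c(f^\star)}_{\textnormal{Approximation bias}} .
\]
\end{theorem}

The decomposition is that of \citet{BG}, and the middle term is the classical error of the Euler scheme. The first term is the new one. At fixed norms, widening the network can only decrease the last term and leaves the other two unchanged.

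\section{Conclusion}

Frobenius norm constraints control the generalization of NCDEs at rate $n^{-1/2}$, whatever the dimensions and the observation times. For fixed $q$, we have found the exact worst-case order over monotone activations and sampling schemes. We have not optimized the universal constants, and we do not know whether the factor $\sqrt q$, or the logarithm for non-monotone activations, is necessary. Theorem~\ref{thm:lower} uses a specially built activation and some large increments. For ReLU, or for fine common grids, a factor $\sqrt{1+\Lambda}$ remains between our upper and lower bounds.

\appendix
\bigskip
\noindent Appendix~\ref{app:background} recalls two known results. Appendix~\ref{app:contraction} proves the contraction inequality. The notation of these two appendices is local. Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:total} prove the upper bound, the lower bounds and the bound on the total risk.

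\section{Mathematical background}\label{app:background}

\subsection{The Wills functional}

Let $T$ be a finite set, $X=(X_t)_{t\in T}$ vectors in a Hilbert space, and $m=(m_t)_{t\in T}$ real numbers. Let $g$ be a standard Gaussian vector, with density $\gamma$, on a finite-dimensional subspace containing the $X_t$. Define
\[
W(X,m)=\E\max_{t}\exp\big(m_t+\ip g{X_t}-\tfrac12\norm{X_t}^2\big)=\int\max_te^{m_t}\gamma(g-X_t)\,dg .
\]
This quantity is continuous in $X$ and invariant under linear isometries. As a function of the index set, it is nondecreasing and subadditive. \citet{Vitale} proved that $\log W(Z,0)\le\E\max_t\ip g{Z_t}$. For vectors $(X_t,Z_t)$ in an orthogonal sum, independence gives $W((X,Z),m)\le W(X,m)W(Z,0)$. Therefore
\begin{equation}\label{eq:product}
\log W((X,Z),m)\le\log W(X,m)+\E\max_t\ip g{Z_t}.
\end{equation}

\subsection{Monotone functions}

Let $\mathcal M\subset L^2[0,1]$ be the set of nondecreasing functions with values in $[-1,1]$. For every $\eta>0$, it has an $\eta$-net of cardinality at most $e^{C/\eta}$ \citep[Theorem 2.7.5]{VW}. The same bound, with a larger $C$, holds for $\mathcal M-\mathcal M$. By Dudley's entropy integral, finitely many $\zeta_t,\bar\zeta_t\in\mathcal M$ with $\norm{\zeta_t-\bar\zeta_t}\le\eta$ therefore satisfy
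\begin{equation}\label{eq:dudley}
\E\max_t\ip g{\zeta_t-\bar\zeta_t}\le C\sqrt\eta .
\end{equation}
Taking $\bar\zeta_t=0$ and $\eta=1$ gives $\E\max_t\ip g{\zeta_t}\le C$.

\section{A contraction inequality uniform in the activation}\label{app:contraction}

In this appendix, $\Delta$ denotes the difference between the values of a quantity at two indices of $T$.

\subsection{Piecewise contractions}

\begin{lemma}\label{lem:piecewise}
Suppose that $T$ is partitioned into $R$ classes, that $\norm{\Delta Y}\le\norm{\Delta X}$ for any two indices in the same class, and that $\norm{X_t-Y_t}\le r$ for all $t$. Then
\[
\log W(Y,m)\le\log W(X,m)+\tfrac\pi2\,r\sqrt{2\log R}.
\]
\end{lemma}

\begin{proof}
Put $a_t=(X_t+Y_t)/2$, $b_t=(X_t-Y_t)/2$ and
\[
Z_t(\vartheta)=(a_t+b_t\cos\vartheta,\ b_t\sin\vartheta),\qquad0\le\vartheta\le\pi .
\]
This moves $(X_t,0)$ to $(Y_t,0)$. We may assume that the $Z_t(\vartheta)$ are distinct for every $\vartheta$. Indeed, we can append $\epsilon e_t$ to both $X_t$ and $Y_t$, with $(e_t)$ orthonormal, and let $\epsilon\to0$ at the end.

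Let $v_t=-Z_t'(\vartheta)$, so that $\norm{v_t}\le r/2$. We have $\norm{\Delta Z}^2=\norm{\Delta a}^2+\norm{\Delta b}^2+2\ip{\Delta a}{\Delta b}\cos\vartheta$. Within a class, $4\ip{\Delta a}{\Delta b}=\norm{\Delta X}^2-\norm{\Delta Y}^2\ge0$. Thus $\norm{\Delta Z}$ is nonincreasing, that is,
\begin{equation}\label{eq:mono}
\ip{\Delta v}{\Delta Z}\ge0\quad\text{within each class.}
\end{equation}

Fix $\vartheta$ and write $w(\vartheta)=W(Z(\vartheta),m)$. Let $V_t$ be the set of $g$ for which $t$ is the unique maximizer of $e^{m_t}\gamma(g-Z_t)$. These sets partition the space up to a null set. On $V_t$, define $\xi(g)=-\ip{g-Z_t}{v_t}$, and let $\E_*$ denote integration against the probability density equal to $e^{m_t}\gamma(g-Z_t)/w$ on $V_t$. The integrand defining $w$ is Lipschitz in $\vartheta$ with an integrable constant, so dominated convergence gives $w'/w=\E_*\xi$.

Let $\tau>0$, and let $s\ne t$ be in the same class. For $g\in V_t$ and $g'\in V_s$, adding the two optimality inequalities gives $\ip{g-g'}{Z_t-Z_s}>0$. Together with \eqref{eq:mono}, this shows that $g+\tau v_t\ne g'+\tau v_s$. So the translates $V_t+\tau v_t$ are disjoint within each class. Hence
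\[
e^{-\tau^2r^2/8}\,\E_*e^{\tau\xi}\le\frac1w\sum_t\int_{V_t}e^{m_t}\gamma(g+\tau v_t-Z_t)\,dg=\frac1w\sum_t\int_{V_t+\tau v_t}e^{m_t}\gamma(g-Z_t)\,dg\le R .
\]
By Jensen's inequality, $w'/w\le\inf_{\tau>0}(\tau^{-1}\log R+\tau r^2/8)=\frac r2\sqrt{2\log R}$. Integrate over $[0,\pi]$.
\end{proof}

\subsection{An inequality for chains}

Let $\mu$ be a finite measure on $\{1,\dots,n\}$, with weights $\mu_i$ and total mass $|\mu|$. In the rest of this appendix, $\R^n$ carries the inner product of $L^2(\mu)$. Call $(a,b)\in[0,1]^n\times[0,1]^n$ a \emph{chain} if any two of the points $(a_i,b_i)$ are comparable in the coordinatewise order.

\begin{lemma}\label{lem:chain}
Let $\nu>0$. To each chain with $\mu\{i:b_i>0\}\le\nu$ one can assign $\zeta\in\mathcal M$ so that any two such chains satisfy
\[
-4\ip{\Delta a}{\Delta b}\le\nu\norm{\Delta\zeta}^2 .
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, set $\chi_i(s)=\mathbf 1\{b_i>s\}$ and
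\[
\alpha(s)=\max\big(\{0\}\cup\{a_i:b_i\le s\}\big),\qquad F(s)=\frac1\nu\sum_i\mu_i\chi_i(s),\qquad\zeta=\alpha-F .
\]
Then $\zeta\in\mathcal M$. If $\chi_i=0$ then $a_i\le\alpha$. If $\chi_i=1$ then $a_i\ge\alpha$, by the chain property. Hence $\Delta\chi_i\,(\Delta a_i-\Delta\alpha)\ge0$ for all $i$ and $s$. Summing over $i$,
\[
-4\sum_i\mu_i\,\Delta a_i\,\Delta\chi_i\le-4\nu\,\Delta\alpha\,\Delta F\le\nu(\Delta\alpha-\Delta F)^2 .
\]
Integrate in $s$, using $\int_0^1\chi_i=b_i$.
\end{proof}

\subsection{The contraction inequality}

\begin{proposition}\label{prop:contraction}
There is a universal constant $C_0\ge1$ with the following property. For $t\in T$, let $f_t\in[-1,1]^n$, and let $\phi_t:\R\to\R$ be $1$-Lipschitz with $\phi_t(0)=0$. Write $\phi f=(\phi_t(f_t))_{t\in T}$ and
\[
Q_t=\sum_i\mu_i\big(|f_{t,i}|^{5/4}-|\phi_t(f_{t,i})|^{5/4}\big)\ge0 .
\]
Then, for every $m$,
\[
\log W(\phi f,\,m-C_0Q)\le\log W(f,m)+C_0\,c,
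\]
where $c=1$ if all the $\phi_t$ are nondecreasing, and $c=\log(e+|\mu|)$ in general.
\end{proposition}

\begin{proof}
It suffices to show that if $L\ge1$ is an integer and $Q_t\le L$ for all $t$, then
\begin{equation}\label{eq:slice}
\log W(\phi f,m)\le\log W(f,m)+C(c+L).
\end{equation}
Indeed, split $T$ into the sets $\{L-1\le Q_t<L\}$. Subadditivity and \eqref{eq:slice} bound the ratio $W(\phi f,m-C_0Q)/W(f,m)$ by $\sum_{L\ge1}e^{-C_0(L-1)+C(c+L)}$, which is at most $e^{C_0c}$ for $C_0=2C+1$. We now prove \eqref{eq:slice}, often omitting the index $t$.

\medskip\noindent\textbf{Nondecreasing activations.} Such a $\phi$ maps each half-line to itself. It is therefore the composition of two nondecreasing $1$-Lipschitz maps, each equal to the identity on one half-line, and the two corresponding values of $Q$ sum to $Q_t$. By the symmetry $f\mapsto-f$, it is enough to treat the case where every $\phi_t$ is the identity on $\R_-$.

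The function $\varrho(s)=s-\phi(s)$ is then nondecreasing, with $0\le\varrho(s)\le s_+$. Since $s^{5/4}$ is superadditive, $\sum_i\mu_i\varrho(f_i)^{5/4}\le L$. Fix $\delta\in(0,1/2]$ and put $\nu=L\delta^{-5/4}$, so that $\mu\{i:\varrho(f_i)>\delta\}\le\nu$. Define, coordinatewise,
\[
X=f-\min\{\varrho(f),\delta\},\quad Y=f-\min\{\varrho(f),2\delta\},\quad a=\frac{X+Y+2}4,\quad b=\frac{X-Y}\delta .
\]
We have $X=\max\{\phi(f),f-\delta\}$, similarly for $Y$, and $X-Y=\min\{(\varrho(f)-\delta)_+,\delta\}$. So $a_i$ and $b_i$ lie in $[0,1]$ and are nondecreasing functions of $f_i$. Thus $(a,b)$ is a chain with $\mu\{i:b_i>0\}\le\nu$. Lemma~\ref{lem:chain} gives $\zeta_t\in\mathcal M$ such that
\[
\norm{\Delta Y}^2-\norm{\Delta X}^2=-4\delta\ip{\Delta a}{\Delta b}\le\nu\delta\norm{\Delta\zeta}^2 .
\]
Let $\bar\zeta_t$ be a point nearest to $\zeta_t$ in a $\sqrt\delta$-net of $\mathcal M$, and put $Z_t=\sqrt{\nu\delta}\,(\zeta_t-\bar\zeta_t)$. Partition $T$ according to $\bar\zeta_t$, into at most $e^{C/\sqrt\delta}$ classes. Within a class, $\norm{\Delta(Y,0)}\le\norm{\Delta(X,Z)}$. Moreover, $\norm{(X_t,Z_t)-(Y_t,0)}^2\le2\nu\delta^2$. Lemma~\ref{lem:piecewise}, \eqref{eq:product} and \eqref{eq:dudley} give
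\[
\log W(Y,m)-\log W(X,m)\le C\sqrt\nu\,\delta\cdot\delta^{-1/4}+C\sqrt{\nu\delta}\cdot\delta^{1/4}\le C\sqrt L\,\delta^{1/8}.
\]
Sum over $\delta=2^{-k}$, $k\ge1$. The left side telescopes, with $Y=\phi f$ for $\delta=1/2$ and $X\to f$ as $\delta\to0$. The right side sums to $C\sqrt L$, which proves \eqref{eq:slice}.

\medskip\noindent\textbf{General activations.} Put $a=(f+\phi f)/2$ and $b=(f-\phi f)/2$. The functions $s\pm\phi(s)$ are nondecreasing and vanish at $0$. So the positive parts $(a^+,b^+)$ form a chain, the negative parts $(a^-,b^-)$ form a chain, and $a_i^+b_i^-=a_i^-b_i^+=0$. The last property implies $\Delta a_i^+\Delta b_i^-\le0$ and $\Delta a_i^-\Delta b_i^+\le0$. Therefore
\begin{equation}\label{eq:sides}
\norm{\Delta\phi f}^2-\norm{\Delta f}^2=-4\ip{\Delta a}{\Delta b}\le-4\ip{\Delta a^+}{\Delta b^+}-4\ip{\Delta a^-}{\Delta b^-}.
\end{equation}
Also, $4\ip{a^+}{b^+}+4\ip{a^-}{b^-}=\norm f^2-\norm{\phi f}^2\le\frac85Q\le2L$. We treat the two chains in the same way, and now write $(a,b)$ for either one.

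Let $J=\lceil\log_2(2+|\mu|)\rceil$. Set $\eta_{-1}=0$ and, for $0\le j\le J$,
\[
\eta_j=2^{j-J},\qquad\delta_j=\eta_j-\eta_{j-1},\qquad\rho_j(s)=\min\{1,(s-\eta_{j-1})_+/\delta_j\}.
\]
For $s\in[0,1]$, let $j(s)$ be the least $j\ge0$ with $s\le\eta_j$. Then $s=\sum_j\delta_j\rho_j(s)$, with $\rho_j(s)=1$ if $j<j(s)$ and $\rho_j(s)=0$ if $j>j(s)$.

The \emph{cells} $\pi_i=(j(a_i),j(b_i))$ are pairwise comparable. So they lie on an increasing lattice path $\Gamma$ from $(0,0)$ to $(J,J)$, which has $2J+1$ cells. For $\pi=(j,k)\in\Gamma$, put
\[
n_\pi=1+\big\lfloor\delta_j\delta_k\,\mu\{i:\pi_i\ge\pi\}\big\rfloor .
\]
Since $\sum_{(j,k)\le\pi_i}\delta_j\delta_k=\eta_{j(a_i)}\eta_{j(b_i)}\le4a_ib_i+2^{-J}$, we have
\begin{equation}\label{eq:count}
\sum_{\pi\in\Gamma}n_\pi\le2J+2L+2 .
\end{equation}
The \emph{type} of $t$ consists of $\Gamma$ and $(n_\pi)$ for each of its two chains. There are at most $4^J$ paths. A sequence of positive integers is determined by the set of its partial sums, so \eqref{eq:count} leaves at most $2^{2J+2L+2}$ sequences. Hence there are at most $e^{C(J+L)}$ types.

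Take two indices of the same type, and expand
\[
-4\ip{\Delta a}{\Delta b}=\sum_{j,k}I_{jk},\qquad I_{jk}=-4\delta_j\delta_k\ip{\Delta\rho_j(a)}{\Delta\rho_k(b)} .
\]

\emph{Cells off the path.} Let $(j,k)\notin\Gamma$, and let $(j',k')\in\Gamma$ satisfy $j'+k'=j+k$. By symmetry, assume $j'>j$ and $k'<k$. If $\pi_i\le(j',k')$ then $\rho_k(b_i)=0$. Otherwise $\pi_i\ge(j',k')$ and $\rho_j(a_i)=1$. For both indices, all points $(\rho_j(a_i),\rho_k(b_i))$ thus lie in the totally ordered set $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. Hence $I_{jk}\le0$.

\emph{Cells on the path.} Let $\pi=(j,k)\in\Gamma$. The pair $(\rho_j(a),\rho_k(b))$ is a chain. If $\pi=(0,0)$, or if $\pi$ is preceded on $\Gamma$ by $(j,k-1)$, then $\rho_k(b_i)>0$ implies $\pi_i\ge\pi$. Lemma~\ref{lem:chain} with $\nu=n_\pi/(\delta_j\delta_k)$ then gives $\zeta_t^\pi\in\mathcal M$ with $I_{jk}\le n_\pi\norm{\Delta\zeta^\pi}^2$. If $\pi$ is preceded by $(j-1,k)$, the same holds after exchanging the two coordinates.

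Let $Z_t=(\sqrt{n_\pi}\,\zeta_t^\pi)_\pi$, where $\pi$ runs over both paths. By \eqref{eq:sides}, $\norm{\Delta\phi f}\le\norm{\Delta(f,Z)}$ within a type. Apply Lemma~\ref{lem:piecewise} with $R=1$, and then \eqref{eq:product}, \eqref{eq:dudley} and \eqref{eq:count}. On each type, this gives
\[
\log W(\phi f,m)\le\log W(f,m)+C\sum_\pi\sqrt{n_\pi}\le\log W(f,m)+C(J+L).
\]
Summing $W$ over the types proves \eqref{eq:slice}, since $J\le Cc$.
\end{proof}

\section{Proof of the Generalization Bound}\label{app:upper}

\subsection{A penalized complexity}

Fix the sample and a number $\beta\ge1$. Let $c=1$ if $\sigma$ is monotone and $c=\log(e+\beta^2)$ otherwise. Put
\[
c_0=147\,C_0\beta^2,\qquad c_1=C_0c+2 .
\]
A \emph{family} $\cZ$ is a set of pairs $(z,E)$, where $z=(z_1,\dots,z_n)$ consists of vectors in a Euclidean space and the \emph{envelope} $E\in\R^n$ satisfies $\norm{z_i}\le E_i\le1$. A \emph{projection} of $\cZ$ is a pair $(f,E)$ with $f_i=\ip e{z_i}$, $\norm e\le1$ and $(z,E)\in\cZ$. For a unit vector $w\in\R^n$ and independent standard Gaussians $g_i$, define
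\begin{align*}
P_w(f,E)&=1+\sum_iw_i^2\big(|f_i|^{5/4}+5E_i\big)\in[1,7],\\
S_w(\cZ)&=\sup_{(f,E)}\Big[\beta\sum_ig_iw_if_i+C_0\beta^2P_w(f,E)^2\Big],\qquad\cC(\cZ)=\sup_{\norm w=1}\log\E\,e^{S_w(\cZ)} .
\end{align*}
The supremum in $S_w$ runs over the projections. They form a bounded subset of $\R^{2n}$, so by monotone convergence we may restrict to finite subsets when needed. The expression in brackets is convex in $(f,E)$.

A \emph{unit layer} is a map $z\mapsto(\sigma_j(\ip{a_j}z))_j$, where $\sum_j\norm{a_j}^2\le1$ and the $\sigma_j$ are $1$-Lipschitz and vanish at $0$. If $\sigma$ is monotone, we require each $\sigma_j$ to be monotone. Unit layers do not increase norms.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] Fix convex weights $\tau_j$. If every element of $\cZ$ has the form $\sum_j\tau_j(z^j,E^j)$ with $(z^j,E^j)\in\cZ_j$, then $\cC(\cZ)\le\sum_j\tau_j\cC(\cZ_j)$.
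\item[(b)] Fix vectors $u_i$ with $\norm{u_i}\le1$. The family of all $(Bu_i)_i$ with $\norm B\le1$, with envelope $1$, has $\cC\le c_0$.
\item[(c)] Let $\cZ'$ be obtained by applying all unit layers to the elements of $\cZ$, keeping the envelopes. Then $\cC(\cZ')\le\cC(\cZ)+C_0c+\log2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity, $S_w(\cZ)\le\sum_j\tau_jS_w(\cZ_j)$. Apply H\"older's inequality.

(b) We have $S_w\le\beta\norm{\sum_ig_iw_iu_i}+49C_0\beta^2$. The norm is $1$-Lipschitz in $g$ and has mean at most $1$. Gaussian concentration gives $\cC\le\beta+\beta^2/2+49C_0\beta^2\le c_0$.

(c) Discard the zero rows and put $\phi_j(s)=\sigma_j(\norm{a_j}s)/\norm{a_j}$. A projection of $\cZ'$ has coordinates
\[
\sum_je_j\norm{a_j}\,\phi_j\big(\ip{a_j/\norm{a_j}}{z_i}\big),\qquad\text{where }\sum_j|e_j|\norm{a_j}\le1 .
\]
It is thus a convex combination of pairs $(\pm\phi(f),E)$, where $(f,E)$ is a projection of $\cZ$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$. In the monotone case we can take $\phi$ nondecreasing. By convexity and the symmetry of $g$, we get $\E e^{S_w(\cZ')}\le2\,\E e^{S^+}$, where $S^+$ is the supremum of the bracket over the pairs $(\phi(f),E)$.

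Apply Proposition~\ref{prop:contraction} to finite sets of triples $t=(\phi,f,E)$, with $\mu_i=\beta^2w_i^2$ and $m_t=\frac12\norm f_{L^2(\mu)}^2+C_0\beta^2P_w(f,E)^2$. Since $P_w\ge1$ and $P_w(f,E)-P_w(\phi(f),E)=Q_t/\beta^2$,
\[
\tfrac12\norm{\phi(f)}_{L^2(\mu)}^2+C_0\beta^2P_w(\phi(f),E)^2\le m_t-C_0Q_t .
\]
On any such finite set, $\E e^{S^+}\le W(\phi f,m-C_0Q)\le e^{C_0c}\,W(f,m)\le e^{C_0c}\,\E e^{S_w(\cZ)}$.
\end{proof}

\subsection{Multiplication by the increments}

The next lemma removes the number of channels from the bound. It is the reason for introducing the weights $w$ and the envelopes.

\begin{lemma}\label{lem:control}
Fix $u_1,\dots,u_n$ in the unit ball of $\R^d$. Let $\cZ'$ consist of the pairs
\[
z_i'=\sum_{k=1}^d\alpha_ku_{ik}z_i^k,\qquad E_i'=E_i\sum_{k=1}^d\alpha_k|u_{ik}|,
\]
where $\alpha\in\R_+^d$, $\norm\alpha\le1$, and $(z^1,E),\dots,(z^d,E)\in\cZ$ have the same envelope and the same ambient space. Then $\cC(\cZ')\le\max\{\cC(\cZ),c_0\}+\log3$.
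\end{lemma}

\begin{proof}
By adding a channel with $\alpha_k=0$, we may assume $\norm{u_i}=1$. We use the following fact twice. Let $\omega$ be a unit vector with nonnegative entries, and $H=1-\ip\alpha\omega\in[0,1]$. Let numbers $x_k$ have mean $\bar x$ and variance $V$ under the weights $\omega_k^2$. Since $\norm{\alpha-\omega}^2\le2H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
\Big|\sum_k\alpha_k\omega_kx_k-(1-H)\bar x\Big|=\Big|\sum_k(\alpha_k-\omega_k)\,\omega_k(x_k-\bar x)\Big|\le\sqrt{2HV}.
\end{equation}
A projection $(f',E')$ of $\cZ'$ has the form $f_i'=\sum_k\alpha_ku_{ik}f_i^k$, where the $(f^k,E)$ are projections of $\cZ$.

\emph{Step 1: one individual.} We claim that
\begin{equation}\label{eq:point}
|f_i'|^{5/4}+5E_i'\le\sum_ku_{ik}^2\big(|f_i^k|^{5/4}+5E_i\big).
\end{equation}
We may assume $E_i>0$. Use \eqref{eq:hell} with $\omega_k=|u_{ik}|$ and $x_k=|f_i^k|\le E_i$. Then $|f_i'|\le\min\{E_i,\bar x+\sqrt{2HV}\}$ and $E_i'=(1-H)E_i$. On $(0,E_i]$, the function $s^{5/4}$ has first derivative at most $\frac54E_i^{1/4}$ and second derivative at least $\frac5{16}E_i^{-3/4}$. With the inequality of arithmetic and geometric means, this gives
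\[
|f_i'|^{5/4}\le\bar x^{5/4}+\tfrac54E_i^{1/4}\sqrt{2HV}\le\bar x^{5/4}+\tfrac5{32}E_i^{-3/4}V+5E_i^{5/4}H\le\sum_ku_{ik}^2x_k^{5/4}+5E_iH,
\]
which is \eqref{eq:point}.

\emph{Step 2: the potential.} Fix $w$. Now put $\omega_k=(\sum_iw_i^2u_{ik}^2)^{1/2}$ and $w_i^k=w_iu_{ik}/\omega_k$. If $\omega_k=0$, let $w^k$ be any unit vector. Then $\omega$ and the $w^k$ are unit vectors that depend only on $w$ and $u$. Let $P_k=P_{w^k}(f^k,E)$ have mean $\bar P$ and variance $V$ under $\omega_k^2$, and let $H=1-\ip\alpha\omega$. By \eqref{eq:point}, $P_w(f',E')\le\bar P$. The numbers $P_k^2$ have mean $\bar P^2+V\le49$ and variance at most $14^2V$. By \eqref{eq:hell},
\[
\sum_k\alpha_k\omega_kP_k^2\ge\bar P^2+V-49H-14\sqrt{2HV}\ge\bar P^2-147H .
\]

\emph{Step 3: the sum over channels.} We have $\sum_ig_iw_if_i'=\sum_k\alpha_k\omega_k\sum_ig_iw_i^kf_i^k$. Write $S_k=S_{w^k}(\cZ)$. By Step 2, the bracket at $(f',E')$ is at most $\sum_k\alpha_k\omega_kS_k+c_0H$. Hence
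\[
S_w(\cZ')-c_0\le\sup_\alpha\sum_k\alpha_k\omega_k(S_k-c_0)\le\Big(\sum_k\omega_k^2(S_k-c_0)_+^2\Big)^{1/2}.
\]
The function $\cosh\sqrt s$ is convex on $\R_+$, and $e^s\le2\cosh(s_+)\le e^s+2$. It follows that
\[
e^{S_w(\cZ')-c_0}\le\sum_k\omega_k^2\big(e^{S_k-c_0}+2\big).
\]
Taking expectations gives $\E e^{S_w(\cZ')}\le e^{\cC(\cZ)}+2e^{c_0}$.
\end{proof}

\begin{lemma}\label{lem:field}
Let $\tilde\bG_\psi=\bG_\psi-\bG_\psi(0)$. Fix $\rho>0$, a family $\cZ$ in $\R^p$, and vectors $u_i$ in the unit ball of $\R^d$. As $(z,E)$ ranges over $\cZ$ and $\psi$ over the admissible parameters, the vectors $\big(\tilde\bG_\psi(\rho z_i)u_i/(\lambda\rho)\big)_i$ can be given envelopes so that they form a family with $\cC\le\max\{\cC(\cZ),c_0\}+qc_1$.
\end{lemma}

\begin{proof}
Let $H_l(z)$ be the output of layer $l$ of $\bG_\psi$, with $H_0(z)=z$. Put $\rho_l=\rho(L_\sigma B_\bA)^l$ and $\hat H_l(z)=(H_l(\rho z)-H_l(0))/\rho_l$. Then $\hat H_l$ is a unit layer applied to $\hat H_{l-1}$. Its matrix is $\bA_l/B_\bA$, and its activations are
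\[
s\mapsto\frac{\sigma(\rho_{l-1}B_\bA s+o_j)-\sigma(o_j)}{\rho_l},\qquad\text{where }o=\bA_lH_{l-1}(0)+\bb_l .
\]
Moreover, $\hat H_q(z)=\tilde\bG_\psi(\rho z)/(\lambda\rho)$. Let $\alpha_k$ be the Frobenius norm of the block of rows of $\bA_q/B_\bA$ that produces column $k$, so that $\norm\alpha\le1$. That column is $\alpha_k$ times a unit layer applied to $\hat H_{q-1}$: if $\alpha_k>0$, divide these rows by $\alpha_k$ and replace each activation $\sigma_j$ by $\sigma_j(\alpha_k\,\cdot)/\alpha_k$. The $d$ resulting vectors share the envelope $E$. Apply Lemma~\ref{lem:rules}(c) $q$ times, then Lemma~\ref{lem:control}, and use $\log6\le2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rad}}

\paragraph{A common clock.} We first write the dynamics of all individuals in the form
\begin{equation}\label{eq:clock}
z_{i,k}=z_{i,k-1}+\Delta s_k\,\bG_\psi(z_{i,j(i,k)})\,u_{i,k},\qquad1\le k\le\bar K,
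\end{equation}
with $f_\theta(\bx^i)=\Phi^\top z_{i,\bar K}$. Here $0=s_0<\dots<s_{\bar K}=L_x$, $\Delta s_k=s_k-s_{k-1}$, $\norm{u_{i,k}}\le1$ and $j(i,k)\le k-1$, and none of these depends on $\theta$.

Under Assumption~\ref{as:grid}, take $s_k=L_xt_k$, $j(i,k)=k-1$ and $u_{i,k}=\Delta\bx_k^i/\Delta s_k$.

Under Assumption~\ref{as:bv}, join the points of each series by segments, parametrize by arc length, and extend by a constant to $[0,L_x]$. Interpolate the latent states linearly in the same parameter. Let $(s_k)$ list $0$, $L_x$ and the breakpoints of all individuals, and let $z_{i,k}$ be the interpolated state at $s_k$. Then \eqref{eq:clock} holds, where $u_{i,k}$ is the velocity of path $i$ on $(s_{k-1},s_k)$ and $s_{j(i,k)}$ is its last breakpoint not exceeding $s_{k-1}$.

In both cases, put $h_k=\lambda\Delta s_k$ and $r_k=(1+h_k)r_{k-1}+\kappa\Delta s_k$. Then $r_k+\kappa/\lambda=(r_0+\kappa/\lambda)\prod_{l\le k}(1+h_l)$. Let $N_k=1+q\sum_{l\le k}h_l/(1+h_l)$.

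\paragraph{Induction.} We claim that for every $k$ and all $j_1,\dots,j_n\le k$, the vectors $(z_{i,j_i}/r_k)_i$, $\theta\in\Theta$, can be given envelopes so that they form a family with $\cC\le c_0+c_1N_k$.

For $k=0$, write $\bU\bx_0+v=\tilde\bU\tilde\bx$, where
\[
\tilde\bx=\big(\sqrt{B_\bU/B_x}\,\bx_0,\ \sqrt{B_v}\big),\qquad\tilde\bU=\big(\sqrt{B_x/B_\bU}\,\bU,\ v/\sqrt{B_v}\big).
\]
We omit the first block if $B_\bU B_x=0$ and the second if $B_v=0$. Both $\norm{\tilde\bx}^2$ and $\norm{\tilde\bU}^2$ are at most $b=r_0/L_\sigma$. So $z_{i,0}/r_0$ is a unit layer, with matrix $\tilde\bU/\sqrt b$ and activation $\sigma(b\,\cdot)/r_0$, applied to the fixed vector $\tilde\bx^i/\sqrt b$. Lemma~\ref{lem:rules}(b) and (c) give the claim.

For $k\ge1$, put $u_i=u_{i,k}\mathbf 1\{j_i=k\}$. By \eqref{eq:clock},
\[
\frac{z_{i,j_i}}{r_k}=\frac{r_{k-1}}{r_k}\cdot\frac{z_{i,\min\{j_i,k-1\}}}{r_{k-1}}+\frac{h_kr_{k-1}}{r_k}\cdot\frac{\tilde\bG_\psi(z_{i,j(i,k)})u_i}{\lambda r_{k-1}}+\frac{\kappa\Delta s_k}{r_k}\cdot\frac{\bG_\psi(0)u_i}\kappa,
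\]
where the last term is absent if $\kappa=0$. The three weights sum to $1$, and we combine the envelopes with the same weights. The first family has $\cC\le c_0+c_1N_{k-1}$ by the induction hypothesis. The second has $\cC\le c_0+c_1N_{k-1}+qc_1$, by the induction hypothesis for the indices $j(i,k)$ and Lemma~\ref{lem:field} with $\rho=r_{k-1}$. The third has $\cC\le c_0$ by Lemma~\ref{lem:rules}(b). The second weight is at most $h_k/(1+h_k)$, so Lemma~\ref{lem:rules}(a) proves the claim.

\paragraph{Putting everything together.} Take $j_i=\bar K$ and $w_i=n^{-1/2}$. Drop the nonnegative potential and apply Jensen's inequality. This gives
\[
\frac\beta{B_\Phi r_{\bar K}\sqrt n}\ \E\sup_\theta\sum_ig_if_\theta(\bx^i)\le c_0+c_1N_{\bar K}.
\]
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so
\[
\Rad(\mathcal F_\Theta)\le\frac{CB_\Phi r_{\bar K}}{\sqrt n}\Big(\beta+\frac{c\,N_{\bar K}}\beta\Big).
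\]
Under Assumption~\ref{as:bv}, $B_\Phi r_{\bar K}\le M$ and $N_{\bar K}\le N$, because $\sum_kh_k=\Lambda$. Choose $\beta^2=\varpi(N)$. Then $cN\le C\varpi(N)$ for both kinds of activation, and the result follows. Under Assumption~\ref{as:grid}, $B_\Phi r_{\bar K}=M^D$ and $N_{\bar K}=N^D$, and we choose $\beta^2=\varpi(N^D)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By symmetrization and the scalar contraction principle, the supremum in the theorem has expectation at most $2L_\ell\,\E\,\Rad(\mathcal F_\Theta)$. By McDiarmid's inequality, it exceeds its expectation by more than $M_\ell\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$ \citep[Theorem 3.3 and Lemma 5.7]{Mohri}. Now apply Proposition~\ref{prop:rad}.\qed

\section{Proof of the lower bounds}\label{app:lower}

\subsection{An activation that simulates all others}

Let $\mathcal L$ be the set of nondecreasing $1$-Lipschitz functions on $\R$ that vanish at $0$, with the topology of locally uniform convergence. Choose a sequence $(\phi_j)$ in $\mathcal L$ all of whose tails are dense, and put $\epsilon_j=(j!)^{-2}$. The sets $\{\epsilon_j/j\le|s|<j\epsilon_j\}$ are disjoint. Define $\sigma_\star\in\mathcal L$ by setting, almost everywhere, $\sigma_\star'(s)=\phi_j'(s/\epsilon_j)$ on the $j$-th set and $\sigma_\star'=0$ elsewhere.

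Write $\sigma_m(s)=\sqrt m\,\sigma_\star(s/\sqrt m)$. For $m=(j!)^4$, we have $|\sigma_m-\phi_j|\le1/j$ on $[-j,j]$. So $\{\sigma_m:m\in\mathbb N\}$ is dense in $\mathcal L$.

\begin{lemma}\label{lem:simulate}
Let $\sigma=L_\sigma\sigma_\star$ and $d=1$, and let $\phi\in\mathcal L$ be the identity on $\R_+$. For a series with $\bx_0=B_x$, define
\[
\xi_0=r_0+\kappa/\lambda,\qquad\xi_k=\xi_{k-1}+\lambda\,\phi(\xi_{k-1})\Delta\bx_k,\qquad F_\phi(\bx)=B_\Phi(\xi_K-\kappa/\lambda).
\]
Fix finitely many such series and $\epsilon>0$. For all large $p$, both $F_\phi$ and $-F_\phi$ are within $\epsilon$ of elements of $\mathcal F_\Theta$ on these series.
\end{lemma}

\begin{proof}
For $m\le p$, let $\be_m\in\R^p$ have its first $m$ entries equal to $m^{-1/2}$ and the others equal to $0$. Then $\sigma(s\be_m)=L_\sigma\sigma_m(s)\be_m$. Given $m_1,\dots,m_q$, put $m_0=m_q$ and
\[
\bA_l=B_\bA\be_{m_l}\be_{m_{l-1}}^\top,\quad\bb_l=B_\bb\be_{m_l},\quad\bU=B_\bU\be_{m_0},\quad v=B_v\be_{m_0},\quad\Phi=\pm B_\Phi\be_{m_0}.
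\]
The state then remains of the form $s\be_{m_0}$. Let $\sigma_{m_l}$ tend to the identity for $1\le l<q$, and let $\sigma_{m_q}$ tend to $a\phi(\cdot/a)$, where $a=\lambda/L_\sigma$. The initial value of $s$ tends to $r_0$. The coefficient of the last pre-activation tends to $a(s+\kappa/\lambda)$, so that of the vector field tends to $\lambda\phi(s+\kappa/\lambda)$, locally uniformly in $s$. Only finitely many steps are involved, so $s+\kappa/\lambda$ converges to $\xi$ at every step.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Reduction to shattering.} In part 1, let $y=\pm M$ be a uniform sign independent of $\bx$. Since $|f_\theta|\le M$, we have $\ell(y,f_\theta)=M-\operatorname{sign}(y)f_\theta$. So $\cR$ is constant and $\E[\cR(\hat f)-\cR_n(\hat f)]=\E\,\Rad(\mathcal F_\Theta)$. In part 2, use $M^D$ in place of $M$.

Say that a class \emph{shatters $T$ series with gap $\gamma$} if each series has two prescribed values at least $\gamma$ apart and all $2^T$ combinations are realized. Let $\bx$ be uniform on $T'=\min\{T,n\}$ of these series. Put $\nu=n/T'\ge1$, and let $\Sigma_l$ be the sum of the $\varepsilon_i$ over the observations equal to series $l$. Then $\E\Sigma_l^2=\nu$ and $\E\Sigma_l^4\le\nu+3\nu^2\le4\nu^2$. By H\"older's inequality, $\E|\Sigma_l|\ge\sqrt\nu/2$. Hence
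\begin{equation}\label{eq:shatter}
\E\,\Rad\ge\frac\gamma{2n}\sum_l\E|\Sigma_l|\ge\frac\gamma4\min\{1,\sqrt{T/n}\}.
\end{equation}
By Lemma~\ref{lem:simulate} with $\epsilon$ small enough, it suffices to shatter with the functions $\pm F_\phi$.

\paragraph{The series.} Let $h\ge2$. For $0\le l<T$, series $l$ has three phases. It first increases until $\xi$ reaches a value $R_l>0$. It then makes two steps with $\lambda\Delta\bx=-h$. Finally it increases again. We will arrange that $R_{l+1}\ge3R_l$.

Put $s_l=(h-1)R_l$. Given $(a_l)\in\{1/2,5/6\}^T$, let $\phi$ be the identity on $\R_+$ and set $\phi(-s_l)=-a_ls_l$. Interpolate linearly, and extend by a constant to the left of $-s_{T-1}$. Since $s_{l+1}\ge3s_l$, both $a_ls_l$ and $(1-a_l)s_l$ are nondecreasing in $l$. Hence $\phi\in\mathcal L$.

On series $l$, the two downward steps act as
\[
R_l\ \longmapsto\ -s_l\ \longmapsto\ (ha_l-1)s_l\ge0 .
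\]
Every other step multiplies $\xi$ by $1+\lambda\Delta\bx_k$. The prediction on series $l$ thus depends only on $a_l$. If $\Pi_l$ is the product of these multipliers, its two values differ by
\begin{equation}\label{eq:gap}
\tfrac13h(h-1)\,B_\Phi\xi_0\,\Pi_l .
\end{equation}

\paragraph{Individual grids.} Suppose $\Lambda\ge4$. Take $h=2$ and $T=\lfloor\Lambda/2\rfloor-1\ge(1+\Lambda)/7$, and let $j$ be a large integer. Series $l$ starts with $lj$ steps with $\lambda\Delta\bx=2/j$. It ends with $j$ steps with $\lambda\Delta\bx=(\Lambda-2l-4)/j\ge0$. Its total length is $L_x$, and $R_{l+1}/R_l=(1+2/j)^j\ge3$. As $j\to\infty$, $\Pi_l\to e^{\Lambda-4}$. Since $B_\Phi\xi_0e^\Lambda\ge M$, the gap \eqref{eq:gap} is at least $e^{-4}M/2$ for large $j$.

If $\Lambda<4$, take a single finely sampled increasing series of length $L_x$. The functions $\pm F_{\mathrm{id}}$ shatter it with gap at least $M$, and $T=1\ge(1+\Lambda)/5$. In both cases, \eqref{eq:shatter} proves part 1.

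\paragraph{Common grid.} Take $h=\Lambda/K\ge2$ and $T=K-1\ge K/2$. Series $l$ has $l$ upward steps, two downward steps and $K-l-2$ upward steps, all of length $L_x/K$. Then $R_{l+1}/R_l=1+h\ge3$ and $\Pi_l=(1+h)^{K-2}$. The gap \eqref{eq:gap} is at least $\frac{h(h-1)}{3(1+h)^2}M^D\ge\frac2{27}M^D$, and \eqref{eq:shatter} proves part 2.\qed

\subsection{Proof of Remark~\ref{rem:relu}}

Let $(e_j)$ be the canonical basis of $\R^n$, and sample the paths $B_xe_j+L_xt\,e_1$, $1\le j\le n$, on $D$. Take $p=1$, $\bG_\psi(z)=\lambda z_+e_1^\top$, $\Phi=B_\Phi$ and $\bU\in\{0,B_\bU/\sqrt n\}^{1\times n}$. With $\gamma=M^D/\sqrt n$, the predictions realize all of $\{0,\gamma\}^n$.

Let $\bx$ be uniform on these series, let $y$ be an independent uniform sign, and set $\ell(y,u)=\gamma-y\max\{-\gamma,\min\{u,\gamma\}\}$. The expected generalization error of $\hat f$ equals the expected Rademacher complexity of the clipped class. By \eqref{eq:shatter}, this is at least $\gamma/4$.\qed

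\section{Proof of Theorem~\ref{thm:total}}\label{app:total}

For every $\theta$, we have $\E\,\cR_n(\hat f)\le\E\,\cR_n(f_\theta)=\cR(f_\theta)$. As in the proof of Theorem~\ref{thm:main}, it follows that
\[
\E\,\cR(\hat f)\le\cR(f_\theta)+CL_\ell M^D\sqrt{\varpi(N^D)/n}.
\]
It remains to compare $\cR(f_\theta)$ with $\cR^c(f_\theta)$. Put $\xi_0=r_0+\kappa/\lambda$. Gronwall's lemma gives $\norm{z(t)}+\kappa/\lambda\le\xi_0e^{\Lambda t}$, so $\norm{z'(t)}\le\Lambda\xi_0e^{\Lambda t}$ almost everywhere. The errors $\epsilon_k=\norm{z(t_k)-z_k}$ therefore satisfy $\epsilon_0=0$ and
\[
\epsilon_k\le(1+h_k)\epsilon_{k-1}+\tfrac12\Lambda^2\xi_0e^{\Lambda t_k}(t_k-t_{k-1})^2 .
\]
Hence $\epsilon_K\le\frac12\Lambda^2\xi_0e^\Lambda|D|$. Since $1+\Lambda\le e^\Lambda$, we have $B_\Phi\Lambda\xi_0e^\Lambda\le(1+\Lambda)M$. Thus
\[
|f_\theta(x)-f_\theta(\bx)|\le\tfrac12M\Lambda(1+\Lambda)|D| .
\]
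Multiply by $L_\ell$ and take the infimum over $\theta$.\qed

\end{document}
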